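\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Overparametrized Legendre interpolation]{Overparametrized Legendre interpolation and the Faraday cage: a convergence criterion for arbitrary nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Overparametrization, double descent, polynomial interpolation, Runge phenomenon, logarithmic capacity, benign overfitting}

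\begin{abstract}
We study polynomial interpolants whose coefficients in the standard Legendre basis have minimal $\ell^2$-norm. For arbitrary sets of $n+1$ nodes in $[-1,1]$ and arbitrary degrees $d\geq n$, we prove that they converge in $L^2$ for every analytic target if and only if two conditions hold: the node density, divided by $d$, is asymptotically dominated by the arcsine law, and an explicit thickening of the nodes has asymptotically full logarithmic capacity. For $d=n$ this is the Kalm\'ar--Walsh theorem on an interval. For equidistant nodes, and almost surely for uniform random nodes, the conditions read $\liminf d/n\geq\pi/2$ and $\log d=o(n)$. If the nodes and endpoints have angular separation at least $d^{-1/2}$, then the Lebesgue constant is $1+O(1/\log d)$, and the capacity condition is equivalent both to uniform convergence for every continuous target and to consistency under label noise. On equidistant nodes, a suitably tuned superpolynomial degree attains the minimax rate for H\"older targets of order $\alpha\in(0,1)$.
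\end{abstract}

\maketitle

\section{Introduction}

A polynomial of degree $d>n$ can pass through $n+1$ data points in many ways. Least squares solvers, and gradient descent started at the origin, choose the coefficient vector of smallest Euclidean norm, so the outcome depends on the basis. With Legendre polynomials, this procedure is a popular illustration \cite{Sch} of double descent \cite{BHMM}: the error peaks near $d=n$ and falls again as parameters are added.

Wein and Wojtowytsch \cite{WW} examined this example as $d\to\infty$ on a fixed dataset. In the Chebyshev basis, they proved that the interpolants collapse to zero in $L^2$. In the Legendre basis, they observed that the interpolants roughly follow the target up to very high degree, and conjectured that they nevertheless collapse in the end. They explained both effects heuristically by an analogy with the critical Sobolev space $H^{1/2}$, and raised the problem of joint limits such as $d\sim n^p$ \cite[Sections 4.2 and 4.3]{WW}. This article answers the following question: \emph{For which nodes and which degrees does overparametrized Legendre interpolation recover the target function?}

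Let $p_k$ be the Legendre polynomials, normalized by $p_k(1)=1$, and let $H$ be the Hilbert space of series $u=\sum a_kp_k$ with norm $\|u\|_H^2=\sum a_k^2$. Given distinct nodes $\X=\{x_0,\dots,x_n\}\subset[-1,1]$, labels $y\in\R^{n+1}$ and a degree $d\geq n$, set
\[
I_{\X,d}\,y=\argmin\big\{\|P\|_H : \deg P\leq d,\ P(x_j)=y_j\text{ for }j=0,\dots,n\big\}.
\]
A \emph{scheme} is a sequence of such pairs $(\X_n,d_n)$. We write $I_nf$ for the interpolant of the values of $f$ on $\X_n$. Our results are the following.

\begin{enumerate}
\item We characterize the schemes for which $I_nf\to f$ in $L^2$ for every analytic $f$ (Theorem \ref{thm main}). Nothing is assumed about the distribution or separation of the nodes, or about the growth of $d_n\geq n$. There are exactly two obstructions. If the nodes are too dense somewhere for the degree, the Runge phenomenon occurs. If a thickening of the nodes lacks logarithmic capacity, even constants are not recovered. For equidistant or uniform random nodes, the convergent range extends from $d\sim\pi n/2$ to $d=e^{o(n)}$, and so contains every power $n^p$ with $p>1$.

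\item If the nodes and endpoints are separated by $d^{-1/2}$ in angle, the Lebesgue constant is $1+O(1/\log d)$, and fitting noise of variance $\sigma^2$ costs $O(\sigma^2/\log d)$ in mean square (Theorem \ref{thm separated}). If such a scheme recovers the single function $f\equiv1$, then it recovers every continuous function uniformly, and it does so in mean square from noisy labels. The collapse conjectured in \cite{WW} is also a consequence.

\item For equidistant nodes, $d\geq n^2$ and $\alpha$-H\"older targets with $0<\alpha<1$, the risk is of order at most $(\log d/n)^{2\alpha}+\sigma^2/\log d$ (Theorem \ref{thm rates}). At the best degree, this is the minimax rate.
\end{enumerate}

The mechanism is electrostatic. Regard $u=\sum a_kp_k$ as a function of height on the unit sphere in $\R^3$, and extend it harmonically to both sides:
\begin{equation}\label{eq extension}
\tilde u(z)=\sum_ka_k\min\{r^k,r^{-k-1}\}\,p_k(z_3/r),\qquad r=|z|.
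\end{equation}
The interior and exterior Dirichlet energies of the $k$-th term are $4\pi a_k^2\frac{k}{2k+1}$ and $4\pi a_k^2\frac{k+1}{2k+1}$, so that
\[
\sum_ka_k^2=\frac1{4\pi}\int_{\R^3}|\nabla\tilde u|^2\dd z .
\]
Each node is a circle of latitude held at a prescribed voltage, and the degree gives this wire an effective radius $1/d$. The interpolant thus resembles the potential of a Faraday cage. It is classical that a regular cage of $n$ wires of radius $1/d$ screens when $\log d\ll n$ \cite{RT,CM,CHT}. The main work lies in carrying this picture over to polynomials. They obey no maximum principle, and arbitrarily tight clusters of nodes impose conditions on derivatives of arbitrarily high order.

Earlier convergence results for minimum norm interpolation \cite{CJM,Li} concern norms which control point values, and $H$ just fails to do so. Interpolating estimators which are consistent under noise in fixed dimension have been designed by means of singular weights or spiky kernels \cite{CST,HHLS}. Here the effect arises from an unmodified classical basis. The upper limit $e^{o(n)}$ on the number of features also occurs in the theory of Bartlett, Long, Lugosi and Tsigler \cite{BLLT} for independent sub-Gaussian features with variances $1/k$. Legendre features have variances of this order, but they are functions of a single scalar, so that theory does not apply. A companion article on rescaled Chebyshev bases is announced in \cite{WW}; we have not seen it.

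Section \ref{sec arbitrary} treats arbitrary nodes, Section \ref{sec separated} separated nodes and Section \ref{sec equidistant} equidistant nodes. For arbitrary nodes we prove convergence in $L^2$ and in coefficient norm, but not uniform convergence. We do not claim that the separation $d^{-1/2}$ is the weakest possible. The degree which gives the minimax rate depends on $\alpha$ and is far too large to be a practical recommendation.

\subsection{The Runge phenomenon}

By the theorem of Kalm\'ar and Walsh \cite{Kal}, \cite[Chapter VII]{Wal}, Lagrange interpolants converge for every function analytic on $[-1,1]$ if and only if the nodes are asymptotically distributed by the arcsine law. By Faber's theorem, no nodes give uniform convergence for every continuous function \cite{Tre}. A surplus in the degree can remove both restrictions if the interpolant is constructed for that purpose. In particular, Erd\H os, Kro\'o and Szabados \cite{EKS} characterized, by a density and a separation condition, the nodes at which continuous functions admit near-best interpolants of degree $(1+\eps)n$.

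Condition (R) below is a macroscopic version of their density condition, and our treatment of it uses classical tools. It decides whether good interpolants \emph{exist}. The capacity condition (F) decides whether the minimum norm rule \emph{selects} them.

\subsection{Notation}

The real polynomials of degree at most $d$ form the space $\mathcal P_d$, and $T_k$ are the Chebyshev polynomials. The \emph{angle} of $x=\cos\theta$ is $\theta\in[0,\pi]$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[-1,1]$ with Lebesgue measure $|\cdot|$, and $\|g\|_{\Lip}$ is the sum of $\|g\|_\infty$ and the Lipschitz constant of $g$. A function is \emph{analytic} if it extends holomorphically to a neighborhood of $[-1,1]$. The arcsine law $\mathrm d\mu=\pi^{-1}(1-x^2)^{-1/2}\dd x$ satisfies
\begin{equation}\label{eq measures}
|S|/\pi\leq\mu(S)\leq|S|^{1/2}\qquad\text{for measurable }S\subseteq[-1,1].
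\end{equation}
We often write $d$ for $d_n$. If $V_n$ is the space of polynomials in $\mathcal P_d$ which vanish on $\X_n$, then $I_nf$ is the unique interpolant in $\mathcal P_d$ which is $H$-orthogonal to $V_n$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$.

\section{Legendre Basis Regularization: Arbitrary Nodes}\label{sec arbitrary}

For $\lambda\geq2$, call a closed interval $J\subseteq[-1,1]$ \emph{$\lambda$-crowded} if it contains a node and
\[
\#(\X_n\cap J)\geq\lambda\,d_n\,\mu(J).
\]
Let $E_n^\lambda$ be the union of all $\lambda$-crowded intervals, and put $E_n=E_n^2$. An isolated node contributes an interval of angular length about $1/d$, and a tight cluster of $r$ nodes one of angular length about $r/d$. The set $E_n^\lambda$ is a finite union of non-degenerate $\lambda$-crowded intervals, since two suffice for each block of consecutive nodes. Recall that $[-1,1]$ has logarithmic capacity $1/2$.

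\begin{theorem}\label{thm main}
For every scheme $(\X_n,d_n)$, the following are equivalent.
\begin{enumerate}
\item $\|I_nf-f\|_2\to0$ for every analytic $f$.
\item $\|I_nf-f\|_H\to0$ for every analytic $f$.
\item Both of the following conditions hold:
\begin{gather}
\limsup_{n\to\infty}\frac{\#(\X_n\cap J)}{d_n}\leq\mu(J)\quad\text{for every interval }J\subseteq[-1,1],\tag{R}\\
\lim_{n\to\infty}\capa(E_n)=\frac12.\tag{F}
\end{gather}
\end{enumerate}
If \textup{(R)} fails, there is a rational function $f$ without poles in $[-1,1]$ such that $\|I_nf\|_2\geq e^{cd_n}$ for infinitely many $n$. If \textup{(R)} holds and \textup{(F)} fails, then $I_n1$ does not converge to $1$ in $L^2$.
\end{theorem}

If $d_n=n$, then $I_n1=1$, so (F) follows from (R) and we recover the Kalm\'ar--Walsh criterion. If $d_n/n\to\infty$, then (R) is automatic and capacity alone decides.

\begin{corollary}\label{cor standard}
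For any nodes, the statements of Theorem \ref{thm main} require $\log d_n=o(n)$. For the Chebyshev nodes $\cos(j\pi/n)$, this condition is also sufficient. For the equidistant nodes $-1+2j/n$, the statements hold if and only if
\[
\liminf_{n\to\infty}\frac{d_n}n\geq\frac\pi2\qquad\text{and}\qquad\log d_n=o(n).
\]
Almost surely, the same is true if $\X_n$ consists of the first $n+1$ terms of a sequence of independent uniform samples from $[-1,1]$.
\end{corollary}

\subsection{Coefficient norms and logarithmic capacity}

For $u=\sum b_kT_k$, put $\|u\|_W^2=\sum(k+1)b_k^2$. Up to equivalence, this is the periodic $H^{1/2}$-norm of $u(\cos\theta)$. The first lemma makes the Sobolev analogy of \cite{WW} precise.

\begin{lemma}\label{lem norms}
With an absolute constant $C$,
\begin{align*}
\|u\|_H&\leq C\|u\|_W,&\|(1-x^2)u\|_W&\leq C\|u\|_H,\\
\big\||u|\big\|_W&\leq C\|u\|_W,&\|gu\|_W&\leq C\|g\|_{\Lip}\|u\|_W .
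\end{align*}
\end{lemma}

\begin{proof}
By orthogonality and the Legendre equation, $\sum(k+1)^{2t-1}a_k^2$ is comparable to $\int_0^\pi u^2\sin\theta\dd\theta$ for $t=0$, and to $\int_0^\pi(u^2+u_\theta^2)\sin\theta\dd\theta$ for $t=1$. The sums $\sum(k+1)^{2t}b_k^2$ are comparable to the same integrals without the weight $\sin\theta$. Hence, for $t=0$ and $t=1$, the identity is bounded from the Chebyshev scale to the Legendre scale, and multiplication by $\sin^2\theta$ is bounded in the opposite direction. Interpolation of weighted $\ell^2$-spaces \cite[Theorem 5.4.1]{BL} at $t=1/2$ gives the first two bounds. The other two follow from the description of the $H^{1/2}$-seminorm on the circle as a double integral of squared difference quotients.
\end{proof}

We recall some potential theory \cite{Ran}. For positive measures on $[-1,1]$, write
\[
\En(\sigma,\tau)=\iint\log\frac4{|x-y|}\dd\sigma(x)\dd\tau(y),\qquad\En(\sigma)=\En(\sigma,\sigma),\qquad\hat\sigma_k=\int T_k\dd\sigma .
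\]
The kernel is at least $\log2$ and has the expansion $\log8+\sum_{k\geq1}\frac2kT_k(x)T_k(y)$. All sets whose capacity we consider are finite unions of non-degenerate closed subintervals of $[-1,1]$. The equilibrium measure $\sigma$ of such a set $F$ minimizes $\En$ among probability measures on $F$, and $\En(\sigma)=\log(4/\capa F)$. Its potential is continuous, at most $\En(\sigma)$ everywhere, and equal to $\En(\sigma)$ on $F$. In particular
\begin{equation}\label{eq deficit}
\gamma(F):=\log\frac1{2\capa F}=\sum_{k\geq1}\frac2k\,\hat\sigma_k^2 .
\end{equation}
Call a sequence of sets $F_n$ \emph{full} if $\capa F_n\to1/2$.

\begin{lemma}\label{lem full}
If $\sigma_n\wto\sigma$ and $\En(\sigma)<\infty$, then $\En(\sigma_n)\to\En(\sigma)$ if and only if
\begin{equation}\label{eq short}
\lim_{\eta\to0}\limsup_{n\to\infty}\iint_{|x-y|<\eta}\log\frac4{|x-y|}\dd\sigma_n(x)\dd\sigma_n(y)=0 .
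\end{equation}
A sequence $F_n$ is full if and only if there are probability measures $\sigma_n\wto\mu$ on $F_n$ which satisfy \eqref{eq short}.
\end{lemma}

\begin{proof}
Since $\sigma$ has no atoms, the contribution of $|x-y|\geq\eta$ to the energy converges for each $\eta>0$. This gives the first claim. The second follows because $\En(\mu)=\log8$, and because by \eqref{eq deficit} the equilibrium measures of a full sequence converge weakly to $\mu$.
\end{proof}

Fullness survives a drastic thinning of the sets. This will allow us to lose powers of the local length scale in the constructions below.

\begin{lemma}\label{lem thinning}
Let $A\geq1$. Let $F_n$ be the union of a finite family of non-degenerate closed intervals $J$ whose maximal length tends to zero. Assume that $\mu(F_n'\cap J)\geq\mu(J)^A$ for all these intervals when $n$ is large. If $F_n$ is full, then so is $F_n'$.
\end{lemma}

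\begin{proof}
Let $\kappa_J$ be normalized Lebesgue measure on $F_n'\cap J$. By \eqref{eq measures}, this set has length $m\geq(|J|/\pi)^{2A}$. By rearrangement, the potential of $\kappa_J$ is at most $\log(8e/m)\leq C_A\log(4/|J|)$. If $x\in J$, $x'\in J'$ and $|J|\geq|J'|$, it follows that
\begin{equation}\label{eq pair}
\En(\kappa_J,\kappa_{J'})\leq C_A\min\Big\{\log\frac4{|J|},\ \log\frac4{|x-x'|}\Big\}.
\end{equation}
Indeed, the first bound implies the second if $|x-x'|<4|J|$. Otherwise, the intervals are at distance at least $|x-x'|/2$.

Take measures $\sigma_n$ on $F_n$ as in Lemma \ref{lem full}. Let $J(x)$ be the first interval of the family which contains $x$, and put $\tau_n=\int\kappa_{J(x)}\dd\sigma_n(x)$. Mass is moved by a distance $o(1)$, so $\tau_n\wto\mu$. By \eqref{eq pair}, for large $n$ the integral in \eqref{eq short} for $\tau_n$ is at most $C_A$ times the integral for $\sigma_n$ with $2\eta$ in place of $\eta$. Lemma \ref{lem full} completes the proof.
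\end{proof}

\begin{lemma}\label{lem mass}
Every closed interval $J\subseteq[-1,1]$ satisfies
\[
\mu(E_n^\lambda\cap J)\geq\min\Big\{\mu(J),\ \frac{\#(\X_n\cap J)}{\lambda d}\Big\}.
\]
\end{lemma}

\begin{proof}
Assume $J\not\subseteq E_n^\lambda$, and let $S$ be a component of $E_n^\lambda\cap J$ which contains a node. No strictly larger closed subinterval of $J$ is $\lambda$-crowded. Shrinking such intervals to $S$ gives $\#(\X_n\cap S)\leq\lambda d\,\mu(S)$. Every node lies in $E_n^\lambda$, so the claim follows by summing over $S$.
\end{proof}

\subsection{The density condition}

Put $\nu_n=d_n^{-1}\sum_{x\in\X_n}\delta_x$. These measures have mass at most $2$, and (R) says that all their weak limit points satisfy $\nu\leq\mu$.

\begin{lemma}\label{lem runge}
If \textup{(R)} fails, there are $z\in\mathbb C\setminus[-1,1]$ and $c>0$ with the following property. For infinitely many $n$, every complex polynomial $P$ of degree at most $d$ which interpolates $1/(z-x)$ on $\X_n$ satisfies $\|P\|_2\geq e^{cd}$.
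\end{lemma}

\begin{proof}
Pass to a subsequence with $\nu_n\wto\nu\not\leq\mu$, and let $\theta_j$ be the angles of the nodes. The counting measures of the points $\pm\theta_j+2\pi\mathbb Z$, with multiplicity and divided by $d$, converge to a measure $\tilde\nu\not\leq\mathrm d\theta/\pi$ on $\R$. By the differentiation theorem for measures, the symmetric derivative of $\tilde\nu$ exists and lies in $(1/\pi,\infty]$ at some point $\theta_0$. Thus there are $\eps,r>0$ such that
\[
\tilde\nu\big((\theta_0-t,\theta_0+t)\big)\geq(1+\eps)\,2t/\pi\qquad\text{for }0<t\leq r .
\]
Let $\zeta=\theta_0+i\eta$ with $0<\eta<r$, and put $z=\cos\zeta\notin[-1,1]$.

The trigonometric polynomial $T(w)=1-(z-\cos w)P(\cos w)$ vanishes at all the points $\pm\theta_j+2\pi\mathbb Z$, doubly if $\theta_j\in\{0,\pi\}$. Moreover $T(\zeta)=1$ and $|T(w)|\leq Me^{(d+1)|\operatorname{Im}w|}$, where $M=\max_\R|T|$. If $N(t)$ counts the zeros in the disk $|w-\zeta|<t$, Jensen's formula gives
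\[
\int_0^r\frac{N(t)}t\dd t\leq\log M+(d+1)\Big(\eta+\frac{2r}\pi\Big).
\]
This disk contains the real interval $|\theta-\theta_0|<t-\eta$. By Fatou's lemma, uniformly in $P$,
\[
\liminf_{n\to\infty}\frac{\log M}d\geq(1+\eps)\frac2\pi\int_\eta^r\frac{t-\eta}t\dd t-\eta-\frac{2r}\pi .
\]
The right side is positive for small $\eta$. Finally, $M\leq1+C\|P\|_\infty\leq1+C(d+1)\|P\|_2$.
\end{proof}

\begin{lemma}\label{lem hermite}
Assume that $\nu_n\wto\nu\leq\mu$.
\begin{enumerate}
\item If $f$ is analytic, there are $Q_n\in\mathcal P_d$ with $Q_n=f$ on $\X_n$ and $\|Q_n-f\|_H\to0$.
\item Let $B\subseteq[-1,1]$ be a fixed finite union of closed intervals. Let $w_n$ be real polynomials which vanish on $\X_n\setminus B$ and satisfy $|w_n|\leq e^{-cd}$ in a fixed complex neighborhood $U$ of $B$. Then there are $Q_n\in\mathcal P_d$ with $Q_n=w_n$ on $\X_n$ and $\|Q_n\|_H\to0$.
\end{enumerate}
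\end{lemma}

\begin{proof}
The positive measure $\mu-\nu$ has mass $\lim(d-n)/d$. We can therefore enlarge $\X_n$ to a set $\mathcal Y_n\subset[-1,1]$ of $d+1$ points whose normalized counting measures converge to $\mu$. Put $\omega_n(z)=\prod_{y\in\mathcal Y_n}2(z-y)$. Locally uniformly off $[-1,1]$,
\[
d^{-1}\log|\omega_n(z)|\to G(z):=\log\big|z+\sqrt{z^2-1}\big|>0,
\]
and $G$ tends to zero at $[-1,1]$. By the maximum principle and Cauchy's estimate, for each $\eps>0$ and all large $n$,
\begin{equation}\label{eq omega}
|\omega_n|+|\omega_n'|\leq e^{\eps d}\qquad\text{on the filled ellipse }\{G\leq\eps/2\}.
\end{equation}
Let $\Gamma$ bound finitely many disjoint convex domains and avoid $\mathcal Y_n$, and let $g$ be holomorphic near their closures. By Cauchy's formula, the polynomial
\begin{equation}\label{eq hermite}
Q(x)=\frac1{2\pi i}\int_\Gamma\frac{\omega_n(t)-\omega_n(x)}{t-x}\,\frac{g(t)}{\omega_n(t)}\dd t
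\end{equation}
of degree at most $d$ equals $g$ at the points of $\mathcal Y_n$ inside $\Gamma$ and vanishes at the others. It is real if these values are real.

For (1), take $g=f$ and an ellipse $\Gamma=\{G=2\eps\}$ with $\eps$ small. Inside $\Gamma$,
\[
f(x)-Q(x)=\frac{\omega_n(x)}{2\pi i}\int_\Gamma\frac{f(t)\dd t}{\omega_n(t)(t-x)} .
\]
This is exponentially small on $\{G\leq\eps/2\}$. Hence $\|f-Q\|_{\Lip}\to0$, and Lemma \ref{lem norms} applies.

For (2), fix $\eps<c/2$. Every fixed open real interval contains, for large $n$, a point where $|\omega_n|\geq e^{-\eps d}$. This is clear if the interval leaves $[-1,1]$. Otherwise it follows from $\int\log|\omega_n|\dd\mu=0$ and $\log\|\omega_n\|_\infty\leq o(d)$. Surround the components of $B$ by disjoint rectangles in $U\cap\{G<\eps/2\}$, symmetric about $\R$ and of fixed height, whose vertical sides pass through such points. The zeros of $\omega_n$ are real, so $|\omega_n(x+iy)|\geq|\omega_n(x)|$. On the horizontal sides, $\omega_n$ is exponentially large. Thus $|\omega_n|\geq e^{-\eps d}$ on the whole boundary $\Gamma$.

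With $g=w_n$, formula \eqref{eq hermite} gives a polynomial which equals $w_n$ on all of $\X_n$. By \eqref{eq omega} and the convexity of the ellipse, $\|Q\|_\infty\leq Ce^{(2\eps-c)d}$. Hence $\|Q\|_H\leq\sqrt{d+1}\,\|Q\|_2\to0$.
\end{proof}

\subsection{Sufficiency of the capacity condition}

\begin{lemma}\label{lem sufficient}
Assume \textup{(R)} and \textup{(F)}. If $v_n\in V_n$ is bounded in $H$, then $v_n\wto0$ in $H$.
\end{lemma}

\begin{proof}
Fix $\lambda\geq20$. The maximal length of a $2$-crowded interval tends to zero. Otherwise, a subsequence of such intervals would converge to a non-degenerate interval, and a slight enlargement of the limit would violate (R). By Lemma \ref{lem mass}, each $2$-crowded interval satisfies $\mu(E_n^\lambda\cap J)\geq2\mu(J)/\lambda\geq\mu(J)^2$ for large $n$. Thus $E_n^\lambda$ is full by Lemma \ref{lem thinning}.

The polynomials $g_n=(1-x^2)v_n=\sum b_kT_k$ are bounded in $W$, and have degree at most $2d$ if $d\geq2$. By Cauchy--Schwarz,
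\[
\big|\partial_\theta^r\,g_n(\cos\theta)\big|\leq\sum_{k\leq2d}k^r|b_k|\leq(2d)^r\|g_n\|_W\qquad\text{for all }r\geq1 .
\]
A $\lambda$-crowded interval with $r$ nodes has angular length at most $\pi r/(\lambda d)$ and contains $r$ zeros of $g_n$. On this interval, the remainder formula of Lagrange interpolation in the variable $\theta$ gives
\[
|g_n|\leq\frac{(2d)^r}{r!}\Big(\frac{\pi r}{\lambda d}\Big)^r\|g_n\|_W\leq\Big(\frac{2\pi e}\lambda\Big)^r\|g_n\|_W\leq\frac C\lambda,
\]
where $C$ is independent of $\lambda$.

Let $\sigma_n$ be the equilibrium measure of $E_n^\lambda$. Expand the Lipschitz function $|g_n|$ in its uniformly convergent Chebyshev series. Then \eqref{eq deficit}, Cauchy--Schwarz and Lemma \ref{lem norms} give
\[
\int|g_n|\dd\mu\leq\int|g_n|\dd\sigma_n+\big\||g_n|\big\|_W\,\gamma(E_n^\lambda)^{1/2}\leq\frac C\lambda+o(1).
\]
As $\lambda$ is arbitrary, $g_n\to0$ in $L^1$. Hence every weak limit point of $v_n$ is zero.
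\end{proof}

\subsection{Necessity of the capacity condition}

If a neighborhood of the nodes is not full, its equilibrium potential provides a function of bounded norm which vanishes near the nodes and is not small. We must turn this function into an element of $V_n$, with no control on the gaps between nodes. We do so by multiplying it with one polynomial factor for each cluster. The factors are built from the majority vote polynomial, a standard amplification device in complexity theory; see e.g.\ \cite{BNRW}.

\begin{lemma}\label{lem cutoff}
There is $h_0>0$ such that for all $0<h\leq h_0$, $a\in[-1,1]$ and integers $m\geq1$, some polynomial $\psi$ of degree at most $2m/h$ satisfies $0\leq\psi\leq1$ on $[-1,1]$ and
\begin{enumerate}
\item $|\psi(z)|\leq h^m$ if $z\in\mathbb C$ and $|z-a|\leq h$;
\item $|1-\psi(z)|\leq h^m$ if $|z-x|\leq h$ for some $x\in[-1,1]$ with $|x-a|\geq h^{1/4}$.
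\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lfloor1/(3h)\rfloor$ and $q(z)=1-(1-(z-a)^2/4)^N$, so that $0\leq q\leq1$ on $[-1,1]$. In the first region, $|q|\leq e^{Nh^2/4}-1\leq h/6$. In the second, $|1-(z-a)^2/4|\leq1-\sqrt h/4+2h$, so $|1-q|\leq e^{-N\sqrt h/8}\leq h/6$ for small $h$. The polynomial
\[
A_m(t)=\sum_{k=m}^{2m-1}\binom{2m-1}kt^k(1-t)^{2m-1-k}
\]
maps $[0,1]$ to itself and satisfies $A_m(t)+A_m(1-t)=1$. For complex $|t|\leq1/2$, we have $|A_m(t)|\leq(6|t|)^m$. Take $\psi=A_m\circ q$.
\end{proof}

\begin{lemma}\label{lem necessary}
If \textup{(R)} holds and $\|I_n1-1\|_2\to0$, then \textup{(F)} holds.
\end{lemma}

\begin{proof}
Since $1-I_n1\in V_n$ and $I_n1\perp V_n$, we have
\[
\|1-I_n1\|_H^2=\langle1-I_n1,1\rangle_H=\frac12\int_{-1}^1(1-I_n1)\dd x\to0 .
\]
Consequently, every sequence $v_n\in V_n$ which is bounded in $H$ satisfies
\begin{equation}\label{eq mean}
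\frac12\int_{-1}^1v_n\dd x=\langle v_n,1-I_n1\rangle_H\to0 .
\end{equation}

{\bf Step 1. Decomposition into clusters.} Fix a power of two $\delta\leq\min\{h_0,2^{-9}\}$. Consider the dyadic subintervals of $[-1,1]$, with endpoints assigned so that each generation is a partition. Let $\mathcal J_n$ consist of the maximal ones among those with
\[
|J|\leq\delta\qquad\text{and}\qquad r_J:=\#(\X_n\cap J)\geq d\,|J|^3 .
\]
These intervals are disjoint and cover $\X_n$, and $\sum_J|J|^2\leq2\delta$. If $|J|<\delta$, maximality gives $r_J\leq8d|J|^3$. Let $a_J$ be the center of $J$, and put
\[
J^*=\big\{x\in[-1,1]:|x-a_J|\leq|J|^{1/4}\big\},\qquad F_n^\delta=\bigcup_{J\in\mathcal J_n}J^* .
\]
We claim that $F_n^\delta$ is full. Suppose not, and pass to a subsequence on which $\gamma_n:=\gamma(F_n^\delta)\geq c$ and $\nu_n$ converges. Let $B$ be the union of the closures of the intervals in $\mathcal J_n$ of length exactly $\delta$. There are finitely many possibilities for $B$, so we may assume that it is independent of $n$.

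{\bf Step 2. A function which vanishes near the nodes.} With $\sigma$ the equilibrium measure of $F_n^\delta$, set
\[
u_n(x)=\frac1{\gamma_n}\Big(\En(\sigma)-\int\log\frac4{|x-y|}\dd\sigma(y)\Big)=1-\frac1{\gamma_n}\sum_{k\geq1}\frac2k\,\hat\sigma_kT_k(x).
\]
Then $u_n\geq0$, $u_n=0$ on $F_n^\delta$ and $\int u_n\dd\mu=1$. By \eqref{eq deficit}, $\|u_n\|_W^2\leq1+4/\gamma_n\leq C$. By Cauchy--Schwarz, a small fixed neighborhood of $\pm1$ carries at most half of $\int u_n\dd\mu$. Hence $\int u_n\dd x\geq c$.

{\bf Step 3. One factor for each cluster.} Let $J\in\mathcal J_n$ have length $h$, and apply Lemma \ref{lem cutoff} with $a=a_J$.

If $h=\delta$, take $m=\lceil d\delta^3\rceil$, which is at least $4$ for large $n$, and put $M_J=\psi$.

If $h<\delta$, take $m=2r_J+4$ and put $M_J=\psi-\Psi$, where $\Psi$ is the Lagrange polynomial of $\psi$ at the $r_J$ nodes in $J$. Then $M_J$ vanishes at these nodes. They lie within $h/2$ of $a_J$, so Cauchy's formula on the circle $|z-a_J|=h$ bounds the divided differences of $\psi$ of order $k$ by $2h^m(2/h)^k$. Newton's form of $\Psi$ gives
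\[
|\Psi(z)|\leq2h^m\sum_{k<r_J}(6/h)^k\leq h^{m-2r_J}=h^4\qquad\text{for }|z|\leq2 .
\]

In both cases, $\deg M_J\leq96dh^2$ and $\|M_J\|_\infty\leq1+h^4$. On $[-1,1]\setminus J^*$ we have $|M_J-1|\leq2h^4$ and, by Cauchy's estimate, $|M_J'|\leq2h^3$. Hence $M=\prod_JM_J$ has degree at most $192\delta d\leq d/2$. Both $M$ and its subproducts are bounded by $2$ on $[-1,1]$.

Define a continuous function $\widetilde M_J$ by replacing $M_J$ on $J^*$ with an affine function, chosen constant if $J^*$ contains $\pm1$. Then $\|\widetilde M_J-1\|_{\Lip}\leq4h^3$. The Lipschitz norm is submultiplicative, so $\widetilde M=\prod_J\widetilde M_J$ satisfies $\|\widetilde M-1\|_{\Lip}\leq1/2$. Since $u_n$ vanishes on every $J^*$, we have $Mu_n=\widetilde Mu_n$. By Lemma \ref{lem norms} and Step 2,
\begin{equation}\label{eq masked}
\|Mu_n\|_W\leq C,\qquad\int_{-1}^1Mu_n\dd x\geq c .
\end{equation}

{\bf Step 4. An element of $V_n$.} Let $Su_n$ be the Chebyshev series of $u_n$ truncated at degree $\lfloor d/2\rfloor$, and put $w_n=M\cdot Su_n\in\mathcal P_d$. The bound on $\|u_n\|_W$ gives
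\[
\|Su_n\|_\infty\leq C\sqrt d,\qquad\|w_n-Mu_n\|_{L^2(\mu)}\leq2\|Su_n-u_n\|_{L^2(\mu)}\leq Cd^{-1/2}.
\]
Comparing Chebyshev coefficients up to degree $d$, we obtain from \eqref{eq masked} that
\[
\|w_n\|_W\leq\|Mu_n\|_W+C\sqrt d\,\|w_n-Mu_n\|_{L^2(\mu)}\leq C,\qquad\liminf_{n\to\infty}\int_{-1}^1w_n\dd x>0 .
\]
The polynomial $w_n$ vanishes on $\X_n\setminus B$. If $|J|=\delta$, then $|M_J|\leq\delta^{d\delta^3}$ on the disk $|z-a_J|\leq\delta$, which is a neighborhood of $\overline J$. By Bernstein's growth lemma, the polynomial $w_n/M_J$ is bounded by $C\sqrt d\,e^{dG(z)}$ on $\mathbb C$. Hence $|w_n|\leq e^{-cd}$ in a fixed complex neighborhood of $B$ for large $n$.

Take $Q_n$ from Lemma \ref{lem hermite}(2), or $Q_n=0$ if $B$ is empty. Then $v_n=w_n-Q_n$ lies in $V_n$, is bounded in $H$, and violates \eqref{eq mean}. This proves the claim.

{\bf Step 5. Return to $E_n$.} By a diagonal argument, $F_n^{\delta_n}$ is full for some sequence $\delta_n\to0$. If $J$ is one of the corresponding intervals and $n$ is large, Lemma \ref{lem mass} and \eqref{eq measures} give
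\[
\mu(E_n\cap J^*)\geq\mu(E_n\cap\overline J)\geq|J|^3/2\geq2^{16}|J|^4\geq\mu(J^*)^{32}.
\]
By Lemma \ref{lem thinning}, $E_n$ is full.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Clearly (2) implies (1). If (R) fails, Lemma \ref{lem runge} gives exponential divergence for the real or the imaginary part of $1/(z-x)$. Together with Lemma \ref{lem necessary}, this proves the last two assertions and shows that (1) implies (3).

Assume (3) and let $f$ be analytic. It suffices to prove (2) along subsequences on which $\nu_n$ converges. Take $Q_n$ from Lemma \ref{lem hermite}(1). Then $v_n=Q_n-I_nf$ is the orthogonal projection of $Q_n$ onto $V_n$, so it is bounded in $H$. By Lemma \ref{lem sufficient},
\[
\|v_n\|_H^2=\langle Q_n,v_n\rangle_H=\langle f,v_n\rangle_H+o(1)\to0 .
\]
Hence $I_nf=Q_n-v_n\to f$ in $H$.
\end{proof}

\subsection{Equidistant, Chebyshev and random nodes}

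\begin{proof}[Proof of Corollary \ref{cor standard}]
We can cover $E_n$ by $2$-crowded intervals so that no point lies in more than two of them. Hence $|E_n|\leq\pi(n+1)/d$. As $E_n$ has at most $n+1$ components, two independent samples from any probability measure on $E_n$ lie in the same component with probability at least $1/(n+1)$. If $\log d\geq cn$ along a subsequence, then for each $\eta>0$ the integral in \eqref{eq short} is eventually at least
\[
\frac1{n+1}\log\frac d{n+1}\geq\frac c2
\]
on this subsequence. Thus (F) fails.

For the three families in question, the empirical distribution of the nodes converges to a density $\varrho$ which is continuous and positive on $(-1,1)$. For Chebyshev nodes the limit is $\mu$, so (R) always holds. In the other two cases $\varrho=1/2$. Since the density of $\mu$ has minimum $1/\pi$, condition (R) then means $\limsup n/d\leq2/\pi$.

It remains to prove (F) when $\log d=o(n)$. By \eqref{eq measures}, each node $x_j$ lies in an interval $J_j\subseteq E_n$ of length $1/(4d^2)$. Let $\kappa_j$ be the uniform distribution on $J_j$, and let $\varphi$ be a continuous probability density with compact support in $(-1,1)$. Then
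\[
\sigma_n=\frac1n\sum_j\frac{\varphi(x_j)}{\varrho(x_j)}\,\kappa_j\wto\varphi\dd x .
\]
By \eqref{eq pair}, for large $n$ the integral in \eqref{eq short} is at most
\[
\frac{C\log d}n+\frac C{n^2}\sum_{0<|x_i-x_j|<2\eta}\log\frac4{|x_i-x_j|},
\]
where the sum runs over nodes in the support of $\varphi$. The upper limit of the second term is $O(\eta\log(1/\eta))$. For the deterministic families, this holds because the relevant gaps are at least $c/n$. For random nodes, it holds almost surely for all rational $\eta$, because averages of an integrable kernel over pairs of distinct samples converge almost surely to its mean \cite{Hoe}.

The masses of $\sigma_n$ tend to $1$, so Lemma \ref{lem full} gives $\limsup\log(4/\capa E_n)\leq\En(\varphi\dd x)$. Normalized cutoffs of the arcsine density bring the right side arbitrarily close to $\log8$.
\end{proof}

\begin{example}[The limiting distribution does not decide]
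Let $d_n=n^2$, and let $m_n\to\infty$ with $m_n=o(n)$. Distribute the nodes as evenly as possible into clusters of diameter at most $1/(4d^2)$, each containing one of $m_n+1$ equidistant points. Then (R) holds and the nodes are asymptotically uniform. The set $E_n$ has at most $m_n+1$ components, and the preceding proof shows that (F) holds if and only if $m_n/\log n\to\infty$.
\end{example}

\section{Legendre Basis Regularization: Separated Nodes}\label{sec separated}

Call $\X$ \emph{$d$-separated} if the angles of any two distinct points of $\X\cup\{-1,1\}$ differ by at least $d^{-1/2}$. Equidistant and Chebyshev nodes are $d$-separated if $d\geq n^2$. Let $\ell_j$ be the interpolant of the $j$-th unit vector, so that $I_{\X,d}\,y=\sum y_j\ell_j$. By \emph{noise} we mean a vector $\xi$ of centered, uncorrelated random variables whose variances are at most a fixed number $\sigma^2$.

\begin{theorem}\label{thm separated}
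There are absolute constants $C,d_0$ such that for $d\geq d_0$ and every $d$-separated set $\X$,
\begin{equation}\label{eq lebesgue}
\max_{[-1,1]}\sum_j|\ell_j|\leq1+\frac C{\log d},\qquad\sum_j\|\ell_j\|_2^2\leq\frac C{\log d}.
\end{equation}
If $\X_n$ is $d_n$-separated for all large $n$, then the following are equivalent.
\begin{enumerate}
\item Condition \textup{(F)} holds.
\item $\|I_nf-f\|_\infty\to0$ for every continuous $f$.
\item $\mathbb E\|I_n(f+\xi)-f\|_2^2\to0$ for every continuous $f$ and every noise $\xi$.
\item $\|I_n1-1\|_2\to0$.
\end{enumerate}
\end{theorem}

In particular, on equidistant nodes the interpolants of every continuous function converge uniformly if $d_n\geq n^2$ and $\log d_n=o(n)$. At the other extreme, a fixed set is $d$-separated for all large $d$. Cauchy--Schwarz and \eqref{eq lebesgue} then confirm the conjecture of \cite[Section 4.2]{WW}.

\begin{corollary}
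For fixed nodes and labels, $\|I_{\X,d}\,y\|_2^2\leq C\|y\|_{\ell^2}^2/\log d$ for all sufficiently large $d$.
\end{corollary}

From now on, constants are absolute unless a subscript indicates otherwise, and $d$ is large. We abbreviate
\[
L=\log d,\qquad\Delta=d^{-1/2},\qquad s(x)=\sqrt{1-x^2}+1/d,\qquad s_j=s(x_j),\qquad x_j=\cos\theta_j .
\]

\subsection{The Legendre kernel and charged rings}

The reproducing kernel of $\mathcal P_d\subset H$ is $K_d(x,x')=\sum_{k\leq d}p_k(x)p_k(x')$. Therefore
\begin{equation}\label{eq representer}
I_{\X,d}\,y=\sum_jc_jK_d(\cdot,x_j),\qquad(c_j)=\mathsf K^{-1}y,\qquad\mathsf K=\big(K_d(x_i,x_j)\big)_{i,j}.
\end{equation}
We call the numbers $c_j$ the \emph{charges}. Let $R_x=\{z\in\R^3:|z|=1,\ z_3=x\}$, and let $U_x(z)$ be the average of $|z-z'|^{-1}$ over $z'\in R_x$. The generating function and addition theorem of the Legendre polynomials give
\begin{equation}\label{eq ring}
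U_x(z)=\sum_{k\geq0}\min\{r^k,r^{-k-1}\}\,p_k(x)\,p_k(z_3/r)\qquad\text{for }r=|z|\neq1 .
\end{equation}
Let $K(x,x')=K(x',x)$ be the value of $U_x$ on $R_{x'}$.

\begin{lemma}\label{lem ring}
Let $\rho=\sqrt{1-x^2}>0$, and let $z$ have distance $t\in(0,2]$ from $R_x$. Then
\[
U_x(z)\leq\frac C\rho\log\frac4t,\qquad|\nabla U_x(z)|\leq\frac1{t\rho},\qquad U_x(z)=\frac{\log(\rho/t)+O(1)}{\pi\rho}\quad\text{if }t\leq\frac\rho2 .
\]
\end{lemma}

\begin{proof}
Let $\rho'$ be the distance of $z$ from the axis. The squared distances from $z$ to the points of $R_x$ are $D(\phi)=t^2+4\rho\rho'\sin^2(\phi/2)$ for $|\phi|\leq\pi$, and $t^2+4\rho\rho'\geq\rho^2$. Thus $D\geq\max\{t^2,\rho^2\sin^2(\phi/2)\}$, which gives the first bound. The gradient is at most the average of $1/D$, which equals $t^{-1}(t^2+4\rho\rho')^{-1/2}$. If $t\leq\rho/2$, the average of $D^{-1/2}$ is $(\log(a/t)+O(1))/(\pi a)$, where $a=\sqrt{\rho\rho'}=\rho+O(t)$.
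\end{proof}

The classical bounds for Jacobi polynomials \cite[Theorem 7.32.2]{Sze}, applied to $p_k$ and $p_k'=\frac{k+1}2P_{k-1}^{(1,1)}$, read
\begin{equation}\label{eq szego}
|p_k(x)|\leq C\,b_k(x),\qquad|\partial_\theta\,p_k(\cos\theta)|\leq Ck\,b_k(x),\qquad b_k(x):=(1+k\sin\theta)^{-1/2}.
\end{equation}
For $0\leq k\leq d$, we have $b_k\leq C((k+1)s)^{-1/2}$.

\begin{lemma}\label{lem kernel}
Let $x=\cos\theta$ and $x'\in[-1,1]$. Then
\begin{gather}
|K_d(x,x')|\leq\frac{CL}{\sqrt{s(x)s(x')}},\qquad|\partial_\theta K_d(\cos\theta,x')|\leq\frac{Cd}{\sqrt{s(x)s(x')}},\label{eq near}\\
0\leq K_d(x,1)=K_d(-x,-1)\leq\min\{d+1,\pi/\theta\}.\label{eq pole}
\end{gather}
If $\X$ is $d$-separated and $0\leq\beta\leq1$, then
\begin{equation}\label{eq tails}
\sum_{j:\ |x_j|<1,\ |\theta-\theta_j|\geq1/d}s_j^{1-\beta}\,\big|K(x,x_j)-K_d(x,x_j)\big|\leq C\,s(x)^{-\beta}.
\end{equation}
\end{lemma}

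\begin{proof}
Summing \eqref{eq szego} gives \eqref{eq near}. Following Fej\'er, we sum the Dirichlet--Mehler formula \cite[Section 4.8]{Sze} to obtain, for $0<\theta<\pi$,
\[
K_d(x,1)=\frac2\pi\int_\theta^\pi\frac{\sin^2((d+1)\phi/2)}{\sin(\phi/2)\sqrt{2(\cos\theta-\cos\phi)}}\dd\phi .
\]
If the numerator is replaced by $1$, the right side becomes $1/\sin(\theta/2)$, as the substitution $v=\cot(\phi/2)$ shows. Together with $|p_k|\leq1$, this proves \eqref{eq pole}.

Let $x'=\cos\theta'\neq x$. By the Christoffel--Darboux formula and the identity $(1-x^2)p_k'=(k+1)(xp_k-p_{k+1})$, the sum $S_k=\sum_{l\leq k}(2l+1)p_l(x)p_l(x')$ equals
\[
(k+1)p_k(x)p_k(x')+\frac{(1-x'^2)\,p_k'(x')\,p_k(x)-(1-x^2)\,p_k'(x)\,p_k(x')}{x-x'} .
\]
Since $(\sin\theta+\sin\theta')/|x-x'|=\cot(|\theta-\theta'|/2)$, the bounds \eqref{eq szego} yield
\[
|S_k|\leq\frac{C(k+1)\,b_k(x)\,b_k(x')}{|\theta-\theta'|}.
\]
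Assume $\sin\theta'\geq1/d$. For $k\geq d$, we have $b_k(x)\leq(ds(x))^{-1/2}$ and $b_k(x')\leq C(ks(x'))^{-1/2}$. Summation by parts shows that $\sum p_k(x)p_k(x')$ converges, and its sum is $K(x,x')$ by \eqref{eq ring} and Abel's theorem. It also gives
\[
|K(x,x')-K_d(x,x')|\leq\frac{|S_d|}d+\sum_{k>d}\frac{|S_k|}{k^2}\leq\frac C{d\,|\theta-\theta'|\sqrt{s(x)s(x')}} .
\]
Both $s_j/s(x)$ and its reciprocal are at most $1+d|\theta-\theta_j|$. The left side of \eqref{eq tails}, multiplied by $s(x)^\beta$, is therefore at most
\[
C\sum_j\frac{(s_j/s(x))^{1/2-\beta}}{d\,|\theta-\theta_j|}\leq C\sum_j\frac1{\sqrt{d\,|\theta-\theta_j|}}\leq C+C\sum_{1\leq m\leq\pi/\Delta}\frac1{\sqrt{dm\Delta}}\leq C .\qedhere
\]
\end{proof}

\subsection{An approximate maximum principle}

\begin{lemma}\label{lem maximum}
Let $\X$ be $d$-separated, let $0\leq\beta\leq1$, and assume $|y_j|\leq s_j^{-\beta}$ for all $j$. Then $P=I_{\X,d}\,y$ and its charges satisfy
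\[
|P|\leq Cs^{-\beta}\ \text{ on }[-1,1],\qquad|c_j|\leq\begin{cases}Cs_j^{1-\beta}/L&\text{if }|x_j|<1,\\ Cd^{\beta-1}&\text{if }|x_j|=1.\end{cases}
\]
If $\beta=0$, then $\|P\|_\infty\leq1+C/L$.
\end{lemma}

\begin{proof}
Denote the charges at $\pm1$ by $c_\pm$, with $c_\pm=0$ if the point is not a node. Summing over interior nodes only, put
\[
P^\circ=\sum_{|x_j|<1}c_jK_d(\cdot,x_j),\qquad u=\sum_{|x_j|<1}c_jU_{x_j}.
\]
The \emph{wire} of an interior node is the open $1/d$-neighborhood of $R_{x_j}$, and its \emph{tube} is the $\Delta/4$-neighborhood. The rings have distance at least $2\Delta/\pi$ from each other and from the axis, so the tubes are disjoint. Let $\Omega$ be the complement of the wires in $\R^3$.

With $e=(0,0,1)$, the function
\[
\Theta(z)=\min\big\{d,\ |z-e|^{-1}+|z+e|^{-1}\big\}^\beta
\]
is positive and superharmonic. It is comparable to $s(x)^{-\beta}$ on $R_x$ and to $s_j^{-\beta}$ in the $j$-th tube, and it equals $1$ if $\beta=0$. Put $M=\sup_\Omega|u|/\Theta$. The function $u$ is harmonic off the rings and vanishes at infinity. By the maximum principle, $M$ equals the maximum of $|u|/\Theta$ over the surfaces of the wires, or zero if there are none.

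{\bf Step 1. The charges are small.} Let $\rho_j=\sin\theta_j$, which is comparable to $s_j$. The function $u_j=u-c_jU_{x_j}$ is harmonic in the $j$-th tube. On the surface of the tube, Lemma \ref{lem ring} gives
\begin{equation}\label{eq regular}
u_j=-\frac{c_j}{\pi\rho_j}\log\frac{\rho_j}\Delta+O\big(Ms_j^{-\beta}+|c_j|/s_j\big).
\end{equation}
By the maximum principle, this holds throughout the tube. On the surface of the wire, we conclude that
\[
u=\frac{c_j}{\pi\rho_j}\log(d\Delta)+O\big(Ms_j^{-\beta}+|c_j|/s_j\big).
\]
The left side is $O(Ms_j^{-\beta})$, and $\log(d\Delta)=L/2$. For large $d$, this implies
\begin{equation}\label{eq charge}
|c_j|\leq CMs_j^{1-\beta}/L .
\end{equation}
By \eqref{eq regular}, the interior gradient estimate and rotational symmetry, $u_j$ oscillates by $O(Ms_j^{-\beta}/(d\Delta))$ in the closed wire. By Lemma \ref{lem ring} and \eqref{eq charge}, $u$ thus oscillates by $O(Ms_j^{-\beta}/L)$ on the surface of the wire.

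{\bf Step 2. The polynomial follows the potential.} We claim that
\begin{equation}\label{eq compare}
|P^\circ(x)-u(z)|\leq CMs(x)^{-\beta}/L .
\end{equation}
Here $z$ is any point of $R_x$ if $R_x\subset\Omega$, and otherwise any point on the surface of the wire which contains $R_x$.

In the first case, the claim follows from \eqref{eq tails} and \eqref{eq charge}. If $R_x$ lies in the $j$-th closed wire, the same estimates give
\[
P^\circ(x)=c_jK_d(x,x_j)+u_j\big|_{R_x}+O\big(Ms_j^{-\beta}/L\big).
\]
By \eqref{eq near} and Step 1, the right side varies by $O(Ms_j^{-\beta}/L)$ as $R_x$ moves across the wire. We move $R_x$ to the surface, apply the first case, and use the oscillation bound for $u$ on the surface. This proves \eqref{eq compare}.

{\bf Step 3. The bound on $M$.} The balls of radius $\Delta/4$ around $\pm e$ lie in $\Omega$. By the maximum principle, $|u|\leq CM\Delta^{-\beta}$ in these balls. Hence \eqref{eq compare} gives $|P^\circ(\pm1)|\leq CM(d^{\beta/2}+d^\beta/L)$. Since $K_d(\pm1,\pm1)=d+1$ and $K_d(1,-1)\in\{0,1\}$, the interpolation conditions at the endpoints yield
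\begin{equation}\label{eq end}
|c_\pm|\leq Cd^{\beta-1}\big(1+Md^{-\beta/2}+M/L\big).
\end{equation}
At an interior node, $ds_j\geq c\sqrt d$. By \eqref{eq pole}, it follows that
\begin{equation}\label{eq influence}
|y_j-P^\circ(x_j)|\leq C\,\frac{|c_+|+|c_-|}{s_j}\leq Cs_j^{-\beta}\big(d^{(\beta-1)/2}+M/L\big).
\end{equation}
Combining this with \eqref{eq compare}, we find on the surface of the $j$-th wire that
\[
|u|\leq s_j^{-\beta}\big(1+Cd^{(\beta-1)/2}+CM/L\big).
\]
Thus $M\leq C+CM/L$, and so $M\leq C$ for large $d$. If $\beta=0$, we obtain $M\leq1+C/L$. The bounds on the charges now follow from \eqref{eq charge} and \eqref{eq end}. The bound $|P|\leq Cs^{-\beta}$ follows from \eqref{eq compare} and \eqref{eq pole}, since $d^{\beta-1}/s\leq s^{-\beta}$.

{\bf Step 4. The constant for $\beta=0$.} We know that $|P^\circ|\leq1+C/L$ and $|c_\pm|\leq C/d$. At angular distance at least $d^{-3/4}$ from an endpoint, its charge contributes $O(d^{-1/4})$ to $P$. It remains to consider, say, the case where $1$ is a node with label $y_+$ and $\theta<d^{-3/4}$.

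Then $P^\circ(x)=P^\circ(1)+O(1/L)$, by \eqref{eq compare} and the gradient estimate for $u$ near $e$. With $t=K_d(x,1)/(d+1)$, the interpolation condition at $1$ gives
\[
P(x)=(1-t)P^\circ(1)+t\,y_++O(1/L).
\]
Since $0\leq t\leq1$ by \eqref{eq pole}, the proof is complete.
\end{proof}

\subsection{Continuous targets and noisy labels}

\begin{proof}[Proof of Theorem \ref{thm separated}]
{\bf Step 1. The estimates.} The first bound in \eqref{eq lebesgue} is Lemma \ref{lem maximum} with $\beta=0$. For the second, write
\[
\ell_j=\sum_{k\leq d}a_{jk}p_k,\qquad m_j=\int_{-1}^1|\ell_j|\,s^{-1/2}\dd x .
\]
As $\mathsf K$ is symmetric, $a_{jk}=\sum_i(\mathsf K^{-1})_{ji}\,p_k(x_i)$ is the $j$-th charge of the interpolant of $p_k$. Recall that $|p_k|\leq C((k+1)s)^{-1/2}$. Lemma \ref{lem maximum} with $\beta=1/2$ gives $|a_{jk}|\leq C(k+1)^{-1/2}/L$. On the other hand, $|a_{jk}|=(k+\frac12)\big|\int\ell_jp_k\dd x\big|\leq C(k+1)^{1/2}m_j$. Therefore
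\[
\|\ell_j\|_2^2=\sum_k\frac{a_{jk}^2}{k+1/2}\leq C\sum_{k\geq0}\min\Big\{m_j^2,\ \frac1{(k+1)^2L^2}\Big\}\leq\frac{Cm_j}L .
\]
The first bound in \eqref{eq lebesgue} shows that $\sum_jm_j\leq C$, which proves the second.

{\bf Step 2. Three implications.} By linearity,
\begin{equation}\label{eq risk}
\|I_nf-f\|_2^2\leq\mathbb E\|I_n(f+\xi)-f\|_2^2\leq\|I_nf-f\|_2^2+C\sigma^2/L .
\end{equation}
Hence (2) implies (3), and (3) implies (4). Separation forces $n\leq\pi\sqrt d$, so (R) holds. By Theorem \ref{thm main}, (4) implies (1).

{\bf Step 3. (1) implies (2).} By \eqref{eq lebesgue} and density, it suffices to treat a polynomial $f=\sum a_kp_k$ with $\|f\|_\infty\leq1$. Let $u_n,P_n^\circ,\Omega_n$ be the objects in the proof of Lemma \ref{lem maximum} for the labels $f|_{\X_n}$ and $\beta=0$. Let $\tilde f$ be the extension \eqref{eq extension}.

In the expansion of $u_n$ given by \eqref{eq ring}, the coefficients of order $k\leq d$ differ from those of $I_nf$ by $O(1/d)$. The remaining coefficients are $O(\sqrt d)$. Theorem \ref{thm main} gives $I_nf\to f$ in $H$, so $u_n\to\tilde f$ pointwise off the unit sphere.

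Fix $\eps>0$. By \eqref{eq compare}, \eqref{eq influence} and the continuity of $\tilde f$, we have $|u_n-\tilde f|<\eps$ on the surfaces of all wires for large $n$. Set $h_n=\max\{|u_n-\tilde f|-\eps,0\}$ in $\Omega_n$, and $h_n=0$ in the wires. These functions are uniformly bounded, so $h_n\to0$ in $L^1_{\mathrm{loc}}(\R^3)$.

The function $\tilde f$ is the Newtonian potential of the density $\sum(2k+1)a_kp_k$ with respect to normalized surface measure. Let $C_f$ bound the modulus of this density, and put $\Phi=C_f\min\{1,1/|z|\}$. Then $\Phi$ and $\Phi\pm\tilde f$ are superharmonic. In the interior of $\Omega_n$, the function
\[
h_n-\Phi=\max\big\{u_n-\tilde f-\eps-\Phi,\ \tilde f-u_n-\eps-\Phi,\ -\Phi\big\}
\]
is therefore subharmonic. It equals $-\Phi$ near the closed wires, so it is subharmonic on $\R^3$. The mean value inequality on balls of radius $t<1$ gives
\[
\max_{|z|=1}h_n(z)\leq Ct^{-3}\int_{|z|<2}h_n\dd z+C_f\,t .
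\]
Hence $h_n\to0$ uniformly on the sphere. As $\eps$ is arbitrary, \eqref{eq compare} shows that $P_n^\circ\to f$ uniformly. The interpolation conditions at the endpoints then give $(d+1)c_\pm\to0$, and so $I_nf\to f$ uniformly.
\end{proof}

\section{Convergence Rates for Equidistant Nodes}\label{sec equidistant}

By Theorem \ref{thm separated}, the cost of noise is at most of order $1/\log d$. We now bound the bias and balance the two terms.

\begin{theorem}\label{thm rates}
Let $x_j=-1+2j/n$ with $n\geq2$, and let $d\geq\max\{n^2,d_0\}$. Let $0<\alpha<1$, and assume that $|f|\leq1$ and $|f(x)-f(y)|\leq|x-y|^\alpha$ on $[-1,1]$. Then
\[
|I_{\X,d}f(x)-f(x)|\leq C_\alpha\Big(\frac{\log d}{n\sqrt{1-x^2}}\Big)^\alpha\qquad\text{for }|x|<1,
\]
and for every noise $\xi$,
\[
\mathbb E\big\|I_{\X,d}(f+\xi)-f\big\|_2^2\leq C_\alpha\Big(\frac{\log d}n\Big)^{2\alpha}+\frac{C\sigma^2}{\log d}.
\]
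\end{theorem}

For fixed $\sigma>0$ and $\log d\sim n^{2\alpha/(2\alpha+1)}$, the risk is $O(n^{-2\alpha/(2\alpha+1)})$. Under independent Gaussian noise, no estimator has a better rate uniformly over this H\"older class \cite[Chapter 2]{Tsy}. Although the polynomial fits every noisy label exactly, it obeys the risk bound of a smoother with bandwidth $\log d/n$.

\begin{proof}
Write $I=I_{\X,d}$ and $\mathcal Kg(x)=\int_{-1}^1K(x,y)g(y)\dd y$. For bounded $g$, this is the restriction to the sphere of a continuous single layer potential. Thus \eqref{eq ring} gives $\mathcal Kp_k=p_k/(k+\frac12)$.

{\bf Step 1. Potentials of bounded densities.} We claim that
\begin{equation}\label{eq potential}
|I\mathcal Kg-\mathcal Kg|\leq\frac{CL}{ns}\,\|g\|_\infty\qquad\text{on }[-1,1].
\end{equation}
Let $\|g\|_\infty=1$. Partition $[-1,1]$ into intervals $J_1,\dots,J_{n-1}$ with $x_j\in J_j\subseteq[x_j-2/n,x_j+2/n]$, and put
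\[
Q=\sum_{j=1}^{n-1}\Big(\int_{J_j}g\dd y\Big)K_d(\cdot,x_j).
\]
By \eqref{eq representer}, $IQ=Q$. In view of Lemma \ref{lem maximum} with $\beta=1$, it suffices to show that $|Q-\mathcal Kg|\leq CL/(ns)$.

If $\sqrt{1-x^2}<1/d$, we use $|\mathcal Kg|\leq2$ and $|K_d(x,x_j)|\leq C\sqrt{d/s_j}$, which follows from \eqref{eq szego}. They give $|Q-\mathcal Kg|\leq C\sqrt d\leq C/(ns)$ at $x$.

Otherwise $s=s(x)$ is comparable to $\sqrt{1-x^2}$, and we estimate
\[
|Q(x)-\mathcal Kg(x)|\leq\sum_j\int_{J_j}\big|K(x,y)-K_d(x,x_j)\big|\dd y .
\]
At most five nodes satisfy $|x-x_j|\leq4/n$, and for these $s_j\geq cs$. By \eqref{eq near} and the first bound of Lemma \ref{lem ring}, each contributes at most $CL/(ns)$. For the other nodes, replacing $K_d(x,x_j)$ by $K(x,x_j)$ costs at most $C/(ns)$ in total, by \eqref{eq tails} with $\beta=1$. What remains is at most $4/n$ times the total variation of $K(x,\cdot)$ on $\{|y-x|\geq2/n\}$. By the gradient bound of Lemma \ref{lem ring}, this variation is at most $C\log n/s$. This proves \eqref{eq potential}.

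{\bf Step 2. H\"older targets.} Let $F$ be the harmonic function in the unit ball with boundary values $f(z_3)$. For $0<t\leq1/2$, let $f_t$ and $g_t$ be the values of $F$ and $r\partial_rF+F/2$ on the sphere $r=1-t$, viewed as functions of $z_3/r$. Comparing Legendre coefficients gives $f_t=\mathcal Kg_t$.

At angular distance $\phi$, the Poisson kernel of the ball is $O(t(t+\phi)^{-3})$ and its radial derivative is $O((t+\phi)^{-3})$. These kernels have mean $1$ and $0$ respectively. Integrating against the H\"older bound gives
\[
\|f_t-f\|_\infty\leq C_\alpha t^\alpha,\qquad\|g_t\|_\infty\leq C_\alpha t^{\alpha-1}.
\]
By \eqref{eq lebesgue} and \eqref{eq potential},
\[
|If(x)-f(x)|\leq C_\alpha\Big(t^\alpha+t^{\alpha-1}\frac L{ns(x)}\Big).
\]
For each $x$, choose $t=L/(ns(x))$ if this is at most $1/2$. Otherwise use $|If-f|\leq C$. This proves the pointwise estimate. Since $(1-x^2)^{-\alpha}$ is integrable, the risk bound follows from \eqref{eq risk}.
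\end{proof}

\begin{thebibliography}{BNRW07}

\bibitem[BHMM19]{BHMM} M.~Belkin, D.~Hsu, S.~Ma and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

\bibitem[BL76]{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem[BLLT20]{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.

\bibitem[BNRW07]{BNRW} H.~Buhrman, I.~Newman, H.~R\"ohrig and R.~de Wolf. Robust polynomials and quantum algorithms. \emph{Theory Comput. Syst.} 40, 2007.

\bibitem[CHT15]{CHT} S.~J. Chapman, D.~P. Hewett and L.~N. Trefethen. Mathematics of the Faraday cage. \emph{SIAM Rev.} 57, 2015.

\bibitem[CJM13]{CJM} S.~Chandrasekaran, K.~R. Jayaraman and H.~N. Mhaskar. Minimum Sobolev norm interpolation with trigonometric polynomials on the torus. \emph{J. Comput. Phys.} 249, 2013.

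\bibitem[CM97]{CM} D.~Cioranescu and F.~Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}. Birkh\"auser, 1997.

\bibitem[CST22]{CST} J.~Chhor, S.~Sigalla and A.~B. Tsybakov. Benign overfitting and adaptive nonparametric regression. arXiv:2206.13347, 2022.

\bibitem[EKS89]{EKS} P.~Erd\H os, A.~Kro\'o and J.~Szabados. On convergent interpolatory polynomials. \emph{J. Approx. Theory} 58, 1989.

\bibitem[HHLS23]{HHLS} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023. arXiv:2305.14077.

\bibitem[Hoe61]{Hoe} W.~Hoeffding. The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem[Kal26]{Kal} L.~Kalm\'ar. Az interpol\'aci\'or\'ol. \emph{Mat. Fiz. Lapok} 33, 1926.

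\bibitem[Li20]{Li} W.~Li. Generalization error of minimum weighted norm and kernel interpolation. arXiv:2008.03365, 2020.

\bibitem[Ran95]{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[RT75]{RT} J.~Rauch and M.~Taylor. Electrostatic screening. \emph{J. Math. Phys.} 16, 1975.

\bibitem[SKR+23]{Sch} R.~Schaeffer, M.~Khona, Z.~Robertson, A.~Boopathy, K.~Pistunova, J.~W. Rocks, I.~R. Fiete and O.~Koyejo. Double descent demystified: Identifying, interpreting \& ablating the sources of a deep learning puzzle. arXiv:2303.14151, 2023.

\bibitem[Sze75]{Sze} G.~Szeg\H o. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem[Tre19]{Tre} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, extended edition, 2019.

\bibitem[Tsy09]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

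\bibitem[Wal69]{Wal} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, fifth edition, 1969.

\bibitem[WW26]{WW} J.~Wein and S.~Wojtowytsch. The double descent and Runge phenomena in overparametrized polynomial interpolation. arXiv:2609.37657, 2026.

\end{thebibliography}

\end{document}
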